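# ON THE SATURATION THRESHOLD OF THE CRAMÉR-RAO BOUND FOR SPARSE BAYESIAN LEARNING: ARBITRARY LATTICE ARRAYS WITH RANDOM DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper locates the point at which the Cramér-Rao Bound (CRB) for the zero hyper-parameters of Sparse Bayesian Learning begins to saturate. The dictionary holds the unnormalized steering vectors of an *arbitrary* array of $M$ sensors on an integer lattice of any dimension. Its $N$ directions are independent and uniform, and $K$ of them carry sources.

For $N\le(2-\delta)M$, which up to $\delta$ is the largest range where every array has a CRB, the threshold is $K=M$ whatever the geometry. At fixed source and noise powers, the CRB of a zero element is of order one if $K\ge(1+\delta)M$, and is $O(1/M)$ if $K\le(1-\delta)M$. If $N+K\le(2-\delta)M$, it has exact order $M^{-2}$, and the CRB of a nonzero element converges to its known floor.

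For arrays with order $M^2$ lags and $K\ge(1+\delta)M$, the saturation level has exact order $(K/M)^2$ for all $N$ up to $1-\delta$ times the number of lags. All orders hold in probability, with constants independent of the array. The main tool is a log-determinant inequality for random Fourier matrices with arbitrary frequencies.

***Index Terms*—** Sparse Bayesian Learning, Cramér-Rao Bound, saturation, sparse arrays, difference coarray, random Fourier matrices.

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) [1, 2] treats the linear model
$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf A\in\mathbb C^{M\times N},\tag{1}$$
by assigning an unknown variance $p_i$ to each entry of $\mathbf x$ and estimating these variances from $\mathbf y$. In array processing, the columns of $\mathbf A$ are steering vectors and $p_i$ is the power arriving from the $i$th direction. Only $K$ of the powers are nonzero.

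Koochakzadeh and Pal [3] showed that the CRB of a nonzero $p_i$ *saturates*: it stays above $p_i^2$ however large $M$ is. For zero elements and unnormalized dictionaries they gave a sufficient condition for saturation, involving the smallest singular value of the active columns. In their experiments the bound kept decreasing when $K<M$. They left open when saturation occurs, and asked for upper bounds. The question is whether adding sensors removes the interference that the sources cause in an empty direction.

One might expect the answer to depend on the sensor positions, as the number of identifiable sources does. We show that, for lattice arrays with $N\le(2-\delta)M$ independent uniform directions, it does not. Uniform, nested, planar and irregular arrays all have their threshold at $K=M$ (Theorem 5). Saturation above the threshold holds for every $N$ (Theorem 2). The upper bounds extend to larger dictionaries, including $N$ of order $M^2$, under explicit counting conditions on the lags (Theorems 3 and 4).

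**Related Work.** The marginalized CRB for SBL is due to [4], and its existence was characterized in [5]. For a fixed sparse array, saturation of the direction-finding CRB at high SNR with more sources than sensors was studied in [6, 7, 8]. Those results are not uniform over growing arrays.

Large-system results for SBL and covariance-based detection, such as [9, 10, 11], use Gaussian or subgaussian dictionaries or restricted isometry assumptions. The factor $(K/M)^2$ appears in [12] in a snapshot count for subgaussian matrices. Random steering vectors are not uniformly subgaussian, and they can be badly conditioned.

Tucci and Whiting [13] computed the expected log-determinant of the square random Vandermonde matrix, and showed that its smallest singular value is typically at most $e^{-c\sqrt M}$. For arbitrary frequencies, matrix concentration gives good conditioning after oversampling by a factor $\log M$ [14], which cannot locate a threshold in $K/M$. We know of no earlier result that locates it for all geometries. Our proof borrows from Szegő's theory [15] the use of Jensen's formula on leading coefficients of orthogonal polynomials.

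**Notations.** The symbols $(\cdot)^H$, $(\cdot)^*$ and $\otimes$ denote the Hermitian transpose, conjugate and Kronecker product, and $[M]=\{1,\dots,M\}$. For positive random variables,
$$X\lesssim Y\quad\text{means}\quad \mathbb E\log^+(X/Y)\le c,$$
where $c$ depends *only* on the margin $\varepsilon$ or $\delta$ in the statement at hand. This implies $\Pr(X>uY)\le c/\log u$ for all $u>1$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Margins lie in $(0,1]$.

## 2. STATISTICAL MODEL FOR SBL ON ARRAYS

An *array* is any set of $M$ points $\mathbf z_1<\dots<\mathbf z_M$ of $\mathbb Z^d$, listed in lexicographic order. Its steering vector is
$$\mathbf a(\theta)=\big[e^{\jmath\mathbf z_s\cdot\theta}\big]_{s\in[M]},\qquad \theta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d .$$
The columns of $\mathbf A$ are $\mathbf a_j=\mathbf a(\theta_j)$, where the *directions* (spatial frequencies) $\theta_j$ are independent and uniform on $\mathbb T^d$. Thus $\|\mathbf a_j\|^2=M$. No separation is imposed, and all expectations are over the directions.

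Let $\mathbf x\sim\mathcal{CN}(\mathbf 0,\operatorname{diag}(\mathbf p))$ and $\mathbf w\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ be independent, with $\mathbf A$ and $\sigma^2>0$ known. The vector $\mathbf p$ is deterministic. Its support $\mathcal S$ has size $K$, and $0<p_-\le p_j\le p_+$ on $\mathcal S$. Put
$$\mathbf R=\mathbf A\operatorname{diag}(\mathbf p)\mathbf A^H+\sigma^2\mathbf I,\qquad \mathbf R_{-i}=\mathbf R-p_i\mathbf a_i\mathbf a_i^H,\qquad \Omega=\sigma^2+p_+\max(K,M).$$

### 2.1. Review of the Marginalized CRB

For $\mathbf X,\mathbf Y\succeq0$, define
$$[\mathbf\Gamma(\mathbf X,\mathbf Y)]_{jk}=(\mathbf a_j^H\mathbf X\mathbf a_k)(\mathbf a_j^H\mathbf Y\mathbf a_k)^* .$$
Equivalently, $\mathbf\Gamma(\mathbf X,\mathbf Y)=\mathbf A_{\rm ca}^H(\mathbf X\otimes\mathbf Y^*)\mathbf A_{\rm ca}$, where $\mathbf A_{\rm ca}$ has columns $\mathbf a_j\otimes\mathbf a_j^*$. Hence $\mathbf\Gamma$ is monotone in each argument.

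The Fisher information matrix for $\mathbf p$ is $\mathbf J=\mathbf\Gamma(\mathbf R^{-1},\mathbf R^{-1})$ [4, 5]. The CRB $C_{ii}$ of $p_i$ is given by
$$1/C_{ii}=\pi_i(\mathbf J),\qquad \pi_i(\mathbf J):=\min\{\mathbf v^H\mathbf J\mathbf v:\ v_i=1\}.$$
It equals $[\mathbf J^{-1}]_{ii}$ when $\mathbf J$ is invertible. As in [3], $\pi_i(\mathbf J)\le J_{ii}$ and the Sherman-Morrison formula give
$$C_{ii}\ \ge\ \Big(p_i+\frac1{\mathbf a_i^H\mathbf R_{-i}^{-1}\mathbf a_i}\Big)^2\ \ge\ \Big(p_i+\frac{\sigma^2}M\Big)^2.\tag{2}$$
We call $E_i=C_{ii}-p_i^2$ the *excess* over the floor. For a zero element, it is the CRB itself.

In the other direction,
$$\mathbf a_j^H\mathbf H\mathbf a_j=\delta_{ij}\ \text{ for all }j\in[N]\quad\Longrightarrow\quad C_{ii}\le\operatorname{tr}(\mathbf H\mathbf R\mathbf H^H\mathbf R).\tag{3}$$
Indeed, let $v_i=1$ and $\mathbf T=\sum_jv_j\mathbf a_j\mathbf a_j^H$. The Cauchy-Schwarz inequality gives
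$$1=|\operatorname{tr}\mathbf H\mathbf T|^2\le\|\mathbf R^{1/2}\mathbf H\mathbf R^{1/2}\|_F^2\,\|\mathbf R^{-1/2}\mathbf T\mathbf R^{-1/2}\|_F^2,$$
and the last factor is $\mathbf v^H\mathbf J\mathbf v$. This is the duality behind Rao's locally best quadratic unbiased estimators [16].

### 2.2. A Coarray Condition

The *lag* of a pair $(s,t)\in[M]^2$ is $\mathbf z_s-\mathbf z_t$, and the set $\mathbb D$ of all lags is the difference coarray. The matrices $\mathbf a_j\mathbf a_j^H$ lie in a space of dimension $|\mathbb D|$, so $\mathbf J$ is singular when $N>|\mathbb D|$. We use a robust form of this count.

**Definition 1.** A set $\mathcal P\subseteq[M]^2$ *supports $n$ with margin $\varepsilon$* if, whenever the pairs having any $\lfloor(1+\varepsilon)n\rfloor$ chosen lags are removed from $\mathcal P$, at least $\varepsilon M^2$ pairs remain.

## 3. LOG-DETERMINANTS OF RANDOM FOURIER MATRICES

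The *leading exponent* of a nonzero trigonometric polynomial $f$ is its lexicographically largest frequency. If $c$ is the corresponding *leading coefficient*, then
$$\mathbb E\log|f(\theta)|\ge\log|c|\qquad\text{for uniform }\theta.\tag{4}$$
This classical inequality [17] follows from Jensen's formula, applied to one variable at a time.

For a single polynomial, (4) is usually far from sharp. We apply it to many orthogonal polynomials at once. Their leading coefficients telescope, which gives a recursion in the two dimensions of the matrix.

### 3.1. Distinct Leading Exponents

**Theorem 1.** *Let $g_1,\dots,g_m$ be trigonometric polynomials on $\mathbb T^d$ with distinct leading exponents and with leading coefficients of modulus at least one. Let $\mathbf G=[g_k(\theta_j)]\in\mathbb C^{m\times n}$, with $\theta_j$ independent and uniform. Put $D=\det\mathbf G^H\mathbf G$ if $n\le m$, and $D=\det\mathbf G\mathbf G^H$ if $n\ge m$. Then*
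$$\mathbb E\log D\ \ge\ \min(m,n)\left[\log\frac{(|m-n|+1)^2}{\max(m,n)}-6\right].\tag{5}$$

*Proof.* List the polynomials by increasing leading exponent, and let $\mathbf g=[g_1,\dots,g_m]^T$. Let $\mathbf G_k$ consist of the first $k$ rows of $\mathbf G$, and let $D(k,n)$ be the corresponding determinant, with $D(0,n)=D(k,0)=1$. Put $F(k,n)=\mathbb E\log D(k,n)$.

Every square minor of $\mathbf G$ is a trigonometric polynomial in the directions. Expanding along successive columns shows that its leading coefficient is, up to sign, a product of leading coefficients of the $g_k$. Hence all minors are almost surely nonzero. By (4) and the Cauchy-Binet formula, $0\le F<\infty$.

*Step 1: a recursion.* Condition on $\theta_1,\dots,\theta_n$, and suppose first that $n<m$. For $n\le k\le m$, let $\mathcal W_k$ be the orthogonal complement in $\mathbb C^k$ of the range of $\mathbf G_k$, padded with zeros. Then $\dim\mathcal W_k=k-n$. For $k>n$ we have $\mathcal W_{k-1}=\mathcal W_k\cap\mathbf e_k^\perp$.

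Let $\mathbf b_k$ be the normalized projection of $\mathbf e_k$ onto $\mathcal W_k$. The vectors $\mathbf b_{n+1},\dots,\mathbf b_m$ form an orthonormal basis of $\mathcal W_m$. If $\mathbf h_k$ is the $k$th row of $\mathbf G$, then
$$|[\mathbf b_k]_k|^2=1-\mathbf h_k(\mathbf G_k^H\mathbf G_k)^{-1}\mathbf h_k^H=\frac{D(k-1,n)}{D(k,n)}.\tag{6}$$
Put $f_k=\mathbf b_k^H\mathbf g$. Adding a column multiplies $D$ by the squared distance of that column from the previous span, so
$$D(m,n+1)/D(m,n)=\sum_{k>n}|f_k(\theta_{n+1})|^2 .$$

If instead $n\ge m$, write $\mathbf G\mathbf G^H=\mathbf L\mathbf L^H$ with $\mathbf L$ lower triangular, and put $f_k=[\mathbf L^{-1}\mathbf g]_k$. Then $|L_{kk}|^{-2}=D(k-1,n)/D(k,n)$, and
$$D(m,n+1)/D(m,n)=1+\sum_{k\le m}|f_k(\theta_{n+1})|^2 .$$

In both cases $f_k$ is a combination of $g_1,\dots,g_k$. Its leading coefficient has squared modulus at least $D(k-1,n)/D(k,n)$. Let $X=\sum_{k=m-t+1}^m|f_k(\theta_{n+1})|^2$. The arithmetic-geometric mean inequality and (4) give
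$$\mathbb E\log X\ge\log t+\frac{F(m-t,n)-F(m,n)}t .$$
Also, $1+X\ge(1-q)+q(X/q)\ge(X/q)^q$ for $0<q\le1$. Therefore
$$F(m,n+1)\ge q\log\frac tq+\Big(1-\frac qt\Big)F(m,n)+\frac qtF(m-t,n).\tag{7}$$
When $n<m$, this holds for $q=1$ and $1\le t\le m-n$. When $n\ge m$, it holds for $0<q\le1$ and $1\le t\le m$.

*Step 2: the case $n\le m$.* We use induction on $n$, the case $n=0$ being trivial. Let $s=m-n\ge1$ and $t=\lceil s^2/(2m)\rceil$. Then $t-1<s/2$, so $t\le s$.

Let $U$ equal $(1-t)/s$ with probability $1/t$, and $1/s$ otherwise. By (7), the induction hypothesis and $m-t\le m$,
$$F(m,n+1)\ge\log t+n\Big[\log\frac{s^2}m-6\Big]+2n\,\mathbb E\log(1+U).$$
We have $U\ge-\frac12$, $\mathbb EU=0$ and $\mathbb EU^2=(t-1)/s^2\le1/(2m)$. Since $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$, the last term is at least $-1$. Finally, $\log t\ge\log(s^2/m)-\log2$. This proves (5) for $n+1$ columns.

*Step 3: the case $n\ge m$.* We again use induction on $n$. Since $F\ge0$, the claim is trivial whenever its right side is nonpositive. This covers $m=0$ and all square matrices.

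Let $1\le m\le n$ and $s=n-m+1$. If $s^2<m$, then $(s+1)^2<4(n+1)$, and the claim for $n+1$ columns is again trivial. Otherwise put
$$q=\frac mn,\qquad t=\Big\lceil\frac{ms^2}{n^2}\Big\rceil,\qquad \ell=\log\frac{s^2}n-6 .$$
Then $t\le\min(m,s)$, $mt/s^2\le2$ and $\log(t/q)\ge\ell+6$. Using (7), the induction hypothesis and $\log(1+u)\ge u-u^2/2$ for $u\ge0$, we get
$$\begin{aligned}F(m,n+1)&\ge m\ell+6q+\frac{2q(m-t)}t\log\Big(1+\frac ts\Big)\\&\ge m\ell+6q+\frac{2qm}s-\frac{2qt}s-\frac{qmt}{s^2}\\&\ge m\ell+\frac{2q(s+m)}s\ \ge\ m\ell+\frac{2m}s .\end{aligned}$$
The last expression is at least $m\big[\log\frac{(s+1)^2}{n+1}-6\big]$. □

**Remark 1.** For steering vectors, Hadamard's inequality gives $\log D\le\min(m,n)\log\max(m,n)$. So if $m/n$ stays away from one, (5) is exact up to a constant per dimension, for every array.

### 3.2. Repeated Leading Exponents

Lags can repeat, so we need a version of Theorem 1 that allows this. In the next two lemmas, $n\ge1$ and $n'=\lfloor(1+\varepsilon/2)n\rfloor$.

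**Lemma 1.** *Consider a finite family of trigonometric polynomials whose leading coefficients have squared modulus at least $\kappa>0$. Suppose that at least $T>0$ members remain after removing those with any $\lfloor(1+\varepsilon)n\rfloor$ chosen leading exponents. If $\mathbf G$ holds their values at $n'$ independent uniform directions, one per column, then*
$$\mathbb E\log\det\mathbf G^H\mathbf G\ge n'\log(c_0\kappa T),\qquad c_0=\varepsilon^2e^{-6}/16 .$$

*Proof.* Split the family into layers. Layer $l$ takes the $l$th member with each leading exponent that occurs at least $l$ times. Let $m_l$ be its size and $\mathbf G^{(l)}$ its matrix of values.

Removing the $h=\lfloor(1+\varepsilon)n\rfloor$ most frequent exponents leaves $\sum_l(m_l-h)_+$ members. Hence the layers with $m_l>h$ have total size $T'\ge T$. Keep only these layers.

Each kept layer has $m_l-n'\ge\varepsilon m_l/4$. By Theorem 1, $X_l=(\det\mathbf G^{(l)H}\mathbf G^{(l)})^{1/n'}$ satisfies $\mathbb E\log X_l\ge\log(c_0\kappa m_l)$. Minkowski's determinant inequality and the concavity of the logarithm give
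$$\frac1{n'}\log\det\mathbf G^H\mathbf G\ge\log\sum_lX_l\ge\sum_l\frac{m_l}{T'}\log\frac{T'X_l}{m_l}.$$
Taking expectations completes the proof. □

The $n'-n$ spare directions let us pass from a determinant to one diagonal entry of an inverse.

**Lemma 2.** *Let $\mathbf\Gamma\succeq0$ be a random $n'\times n'$ matrix with diagonal entries at most $\beta$. Suppose that its law is invariant under permutations of the indices $n,\dots,n'$, and that $\mathbb E\log\det\mathbf\Gamma\ge n'\log\alpha$ with $\alpha>0$. Let $\pi$ be the value of $\pi_n$ on its leading $n\times n$ block. Then $\pi\le\beta$ and*
$$\mathbb E\log(\beta/\pi)\le(3/\varepsilon)\log(\beta/\alpha).$$

*Proof.* Clearly $\pi\le\Gamma_{nn}\le\beta$, and $\mathbf\Gamma$ is almost surely invertible. Take the Schur complement of its leading $(n-1)\times(n-1)$ block. Each diagonal entry of this complement has the law of $\pi$. Hadamard's inequality, applied to the block and to its complement, gives
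$$n'\log\alpha\le(n-1)\log\beta+(n'-n+1)\,\mathbb E\log\pi .$$
Rearrange, and use $n'/(n'-n+1)\le3/\varepsilon$. □

## 4. THE SATURATION THRESHOLD OF THE CRB

We now show that the excess $E_i$ behaves differently on the two sides of $K=M$.

**(i) More sources than sensors.** If $K\ge(1+\varepsilon)M$, the excess is at least of order $(K/M)^2$. At fixed powers this order is exact whenever the full set of sensor pairs supports $N$.

**(ii) Fewer sources than sensors.** The excess of a zero element vanishes whenever a certain reduced set of pairs supports $N-K+1$. Every array meets this condition if $K\le(1-\delta)M$, $N\le(2-\delta)M$ and $M$ is large.

All statements refer to the model of Section 2.

### 4.1. Saturation with More Sources than Sensors

**Theorem 2.** *If $K\ge(1+\varepsilon)M$, then for every array, every $N$, every $\sigma^2$ and every $i$,*
$$(p_-K/M)^2\lesssim E_i .$$

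*Proof.* Let $\mathbf V$ consist of $K-1\ge M$ active columns other than $\mathbf a_i$, and put $\zeta=\mathbf a_i^H(\mathbf V\mathbf V^H)^{-1}\mathbf a_i$. Since $\mathbf R_{-i}\succeq p_-\mathbf V\mathbf V^H$, (2) gives $E_i\ge(p_-/\zeta)^2$.

Use the function $F$ from the proof of Theorem 1, with $\mathbf g=\mathbf a$. For $k\ge M$,
$$\Delta_k:=F(M,k+1)-F(M,k)=\mathbb E\log\Big(1+\mathbf a_{k+1}^H\Big(\sum_{j\le k}\mathbf a_j\mathbf a_j^H\Big)^{-1}\mathbf a_{k+1}\Big).$$
This is nonincreasing in $k$, and $\Delta_{K-1}=\mathbb E\log(1+\zeta)$.

Let $K_0=\lfloor(K+M)/2\rfloor$ and $r=K/(K-M)\le2/\varepsilon$. Both $K-K_0$ and $K_0-M+1$ are at least $(K-M)/2$. Hadamard's inequality and Theorem 1 give
$$\frac{K-M}2\,\Delta_{K-1}\le F(M,K)-F(M,K_0)\le M\,[2\log(2r)+6].$$
Since $1+u\zeta\le(1+\zeta)^u$ for $u\ge1$,
$$\mathbb E\log^+\frac{K\zeta}M\le\frac KM\Delta_{K-1}\le4r\,[\log(2r)+3].\qquad\square$$

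**Remark 2.** The singular value condition of [3] is not necessary for saturation. Take the uniform linear array, with $K/M>1$ fixed. With probability tending to one, some arc of length $c\log M/M$ contains no source, while every arc of that length contains $O(\log M)$ sources. Let $\theta_0$ be the center of the empty arc, and let $\tilde{\mathbf A}$ hold the active columns. Since $|\mathbf a_j^H\mathbf a(\theta_0)|=O(1/|\theta_j-\theta_0|)$,
$$\sigma_{\min}^2(\tilde{\mathbf A})/M\le\|\tilde{\mathbf A}^H\mathbf a(\theta_0)\|^2/M^2=O(1/\log M).$$
The lower bound of [3] for zero elements therefore tends to zero, although the CRB saturates.

### 4.2. A Matching Upper Bound

**Theorem 3.** *If $[M]^2$ supports $N$ with margin $\varepsilon$, then $C_{ii}\lesssim\Omega^2/M^2$ for every $K$ and every $i$.*

*Proof.* Relabel so that $i=N$, put $n=N$, and append $n'-n$ independent columns. Form the matrices $\mathbf\Gamma(\cdot,\cdot)$ from all $n'$ columns.

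Let $\mathbf B=\Omega(\mathbf R_{-i}+\Omega\mathbf I)^{-1}\preceq\mathbf I$. Since $p_i\mathbf a_i\mathbf a_i^H\preceq\Omega\mathbf I$, we have $\mathbf R^{-1}\succeq\mathbf B/\Omega$. Hence $C_{ii}\le\Omega^2/\pi$, where $\pi$ is the quantity of Lemma 2 for $\mathbf\Gamma(\mathbf B,\mathbf B)$.

This matrix has diagonal entries at most $M^2$. It has the required invariance, because $\mathbf B$ does not depend on $\theta_n,\dots,\theta_{n'}$. It remains to bound its determinant. The Cauchy-Binet formula and the Cauchy-Schwarz inequality give
$$\big(\det\mathbf\Gamma(\mathbf I,\mathbf I)\big)^2\le\det\mathbf\Gamma(\mathbf B,\mathbf B)\,\det\mathbf\Gamma(\mathbf B^{-1},\mathbf B^{-1}).\tag{8}$$

The matrix $\mathbf\Gamma(\mathbf I,\mathbf I)$ equals $\mathbf G^H\mathbf G$ for the family $e^{\jmath(\mathbf z_s-\mathbf z_t)\cdot\theta}$, $(s,t)\in[M]^2$. By Lemma 1,
$$\mathbb E\log\det\mathbf\Gamma(\mathbf I,\mathbf I)\ge n'\log(c_0\varepsilon M^2).$$
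Next, $\mathbb E|\mathbf a_j^H\mathbf a_k|^2=M$ for $j\ne k$, so
$$\mathbb E\,\mathbf a_j^H\mathbf B^{-1}\mathbf a_j\le M+\frac{(\sigma^2+Kp_+)M+p_+M^2}\Omega\le3M .$$
Hadamard's and Jensen's inequalities then give $\mathbb E\log\det\mathbf\Gamma(\mathbf B^{-1},\mathbf B^{-1})\le2n'\log(3M)$.

By (8), Lemma 2 applies with $\beta=M^2$ and $\alpha=(c_0\varepsilon M/3)^2$. Thus $M^2\lesssim\pi$. □

### 4.3. Vanishing of the Excess with Fewer Sources than Sensors

When $K<M$, the sources can be nulled by a projection. This projection destroys the Fourier structure of the dictionary. We show that it preserves enough of the leading coefficients, and Lemma 1 needs nothing else.

Put $K'=K+\lceil\varepsilon M\rceil$, and define
$$\mathcal I_+=\{s\in[M]:s>K'\},\qquad \mathcal I_-=\{t\in[M]:t\le M-K'\},$$
$$\mathcal P_\cap=\mathcal I_+\times\mathcal I_-,\qquad \mathcal P_\cup=(\mathcal I_+\times[M])\cup([M]\times\mathcal I_-).$$

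**Theorem 4.**

*(a) If $\mathcal P_\cap$ supports $N-K+1$ with margin $\varepsilon$, then for every $i$,*
$$E_i\asymp\frac{2p_i\sigma^2}M+\frac{\sigma^4}{M^2}.$$

*(b) If $\mathcal P_\cup$ supports $N-K+1$ with margin $\varepsilon$, then $C_{ii}\lesssim\sigma^2\Omega/M^2$ for every $i\notin\mathcal S$.*

*Proof.* Either hypothesis forces $K'<M$. Let $\mathcal S_i=\mathcal S\setminus\{i\}$ and $k=|\mathcal S_i|$. Let $\mathbf Q$ project onto the orthogonal complement of the columns in $\mathcal S_i$.

List the other $n=N-k\le N-K+1$ columns with $\mathbf a_i$ last, and append $n'-n$ independent columns. Form the matrices $\mathbf\Gamma(\cdot,\cdot)$ from these $n'$ columns, which are independent of those in $\mathcal S_i$.

*Step 1: two triangular bases.* Step 1 of the proof of Theorem 1, with $\mathbf g=\mathbf a$, gives $\mathbf Q=\sum_{s>k}\mathbf b_s\mathbf b_s^H$. Here the unit vector $\mathbf b_s$ is supported on the coordinates $1,\dots,s$. By (6), Hadamard's inequality and Theorem 1,
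$$\mathbb E\sum_{s\in\mathcal I_+}\log|[\mathbf b_s]_s|^{-2}=F(M,k)-F(K',k)\le M\,[6+2\log(1/\varepsilon)].$$

Reversing the coordinates amounts to negating the array and the directions. So we also have $\mathbf Q=\sum_{t\le M-k}\mathbf b'_t\mathbf b_t'^H$, with $\mathbf b'_t$ supported on $t,\dots,M$, and the same bound holds over $\mathcal I_-$. Define $\Xi$ by
$$M\Xi=\sum_{s\in\mathcal I_+}\log|[\mathbf b_s]_s|^{-2}+\sum_{t\in\mathcal I_-}\log|[\mathbf b'_t]_t|^{-2}.$$
Then $\mathbb E\,\Xi\le12+4\log(1/\varepsilon)$.

All terms in these sums are nonnegative, so at most $\varepsilon M/2$ of them exceed $2\Xi/\varepsilon$. For each such $s$, discard the pairs $(s,\cdot)$, and for each such $t$, discard the pairs $(\cdot,t)$. At most $\varepsilon M^2/2$ pairs are discarded.

*Step 2: the polynomials.* Condition on the directions in $\mathcal S_i$. For vectors $\mathbf u,\mathbf v$, put
$$g_{\mathbf u,\mathbf v}(\theta)=(\mathbf u^H\mathbf a(\theta))\,(\mathbf v^H\mathbf a(\theta))^* .$$
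Suppose $u_s$ is the last nonzero entry of $\mathbf u$, and $v_t$ is the first nonzero entry of $\mathbf v$. Then $g_{\mathbf u,\mathbf v}$ has leading exponent $\mathbf z_s-\mathbf z_t$, and its leading coefficient has modulus $|u_sv_t|$.

Moreover, if $\mathbf X=\sum\mathbf u\mathbf u^H$ and $\mathbf Y=\sum\mathbf v\mathbf v^H$, then $\mathbf\Gamma(\mathbf X,\mathbf Y)=\mathbf G^H\mathbf G$ for the family of all $g_{\mathbf u,\mathbf v}$. Passing to a subfamily can only decrease this matrix.

For (a), take $\mathbf\Gamma=\mathbf\Gamma(\mathbf Q,\mathbf Q)$. Assign $g_{\mathbf b_s,\mathbf b'_t}$ to each surviving pair of $\mathcal P_\cap$.

For (b), let $\mathbf B=\Omega(\mathbf R+\Omega\mathbf I)^{-1}\preceq\mathbf I$. This matrix is fixed by the conditioning, since $i\notin\mathcal S$. The diagonal entries of $\mathbf B^{-1}$ are at most $2$. Its Cholesky factorizations in the two coordinate orders therefore give
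$$\mathbf B=\sum_{s\in[M]}\mathbf u_s\mathbf u_s^H=\sum_{t\in[M]}\mathbf u'_t\mathbf u_t'^H,\qquad |[\mathbf u_s]_s|^2\ge\tfrac12,\quad |[\mathbf u'_t]_t|^2\ge\tfrac12,$$
with $\mathbf u_s$ supported on $1,\dots,s$ and $\mathbf u_t'$ on $t,\dots,M$. Take
$$\mathbf\Gamma=\tfrac12\big[\mathbf\Gamma(\mathbf Q,\mathbf B)+\mathbf\Gamma(\mathbf B,\mathbf Q)\big].$$
To a surviving pair of $\mathcal P_\cup$, assign $g_{\mathbf b_s,\mathbf u'_t}/\sqrt2$ if $s\in\mathcal I_+$, and $g_{\mathbf u_s,\mathbf b'_t}/\sqrt2$ otherwise.

In both cases Lemma 1 applies conditionally, with $T=\varepsilon M^2/2$ and $\kappa=e^{-4\Xi/\varepsilon}/4$. The diagonal entries of $\mathbf\Gamma$ are at most $M^2$. Applying Lemma 2 and then removing the conditioning gives
$$\mathbb E\log\frac{M^2}\pi\le\frac3\varepsilon\Big(\log\frac8{c_0\varepsilon}+\frac4\varepsilon\,\mathbb E\,\Xi\Big).$$
Since $\pi\le M^2$, this means
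$$M^2\lesssim\pi.\tag{9}$$

*Step 3: proof of (a).* Here $\pi$ is the squared Frobenius distance from $\mathbf Q\mathbf a_i\mathbf a_i^H\mathbf Q$ to the span of the matrices $\mathbf Q\mathbf a_j\mathbf a_j^H\mathbf Q$, $j\in[N]\setminus\{i\}$. Let $\mathbf H$ be the residual of this projection, divided by $\pi$. Then
$$\mathbf H=\mathbf Q\mathbf H\mathbf Q,\qquad\|\mathbf H\|_F^2=1/\pi,\qquad\mathbf a_j^H\mathbf H\mathbf a_j=\delta_{ij}\ \text{ for all } j\in[N].$$
Both $\mathbf H$ and $\mathbf H^H$ annihilate the columns in $\mathcal S_i$. So in (3) we may replace $\mathbf R$ by $\sigma^2\mathbf I+p_i\mathbf a_i\mathbf a_i^H$, which gives
$$C_{ii}\le p_i^2+p_i\sigma^2\big(\|\mathbf H\mathbf a_i\|^2+\|\mathbf H^H\mathbf a_i\|^2\big)+\sigma^4\|\mathbf H\|_F^2\le p_i^2+\frac{2p_i\sigma^2M+\sigma^4}\pi .$$
Now (9) gives the upper bound, and (2) gives the lower bound.

*Step 4: proof of (b).* Since $\mathbf R\mathbf Q=\sigma^2\mathbf Q$, we have $\mathbf R^{-1}\succeq\mathbf Q/\sigma^2$. We also have $\mathbf R^{-1}\succeq\mathbf B/\Omega$. On the original $N$ columns, therefore,
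$$\mathbf J\succeq\frac{\mathbf\Gamma(\mathbf Q,\mathbf B)+\mathbf\Gamma(\mathbf B,\mathbf Q)}{2\sigma^2\Omega}.$$
The rows and columns of the right side indexed by $\mathcal S$ vanish. Hence $C_{ii}\le\sigma^2\Omega/\pi$, and (9) completes the proof. □

### 4.4. The Threshold for Every Array

**Theorem 5.** *Let $M\ge16/\delta$ and $N\le(2-\delta)M$. The following hold for every array of $M$ sensors in $\mathbb Z^d$ with independent uniform directions. The constants depend only on $\delta$.*

*(a) If $K\ge(1+\delta)M$, then for every $i$,*
$$p_-^2\lesssim E_i\lesssim(p_++\sigma^2/M)^2 .$$

*(b) If $K\le(1-\delta)M$, then for every $i\notin\mathcal S$,*
$$C_{ii}\lesssim\frac{p_+\sigma^2}M+\frac{\sigma^4}{M^2}.$$

*(c) If $N+K\le(2-\delta)M$, then for every $i$,*
$$E_i\asymp\frac{2p_i\sigma^2}M+\frac{\sigma^4}{M^2}.$$

*Proof.* Put $\varepsilon=\delta^2/64$ and $h=\lfloor\delta M/4\rfloor\ge\delta M/8$. We first show that a product of two index sets, of sizes $a$ and $b$, supports $n$ with margin $\varepsilon$ whenever
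$$\min(a,b)\ge h\qquad\text{and}\qquad a+b-(1+\varepsilon)n\ge\delta M/2.\tag{10}$$
This is the elementary ordered-group case of Pollard's inequality [18].

Number the pairs by $(u,v)\in[a]\times[b]$, so that the lag increases strictly in both $u$ and $v$. For $l\le h$, consider the chain
$$(l,1),\dots,(l,b+1-l),\ (l+1,b+1-l),\dots,(a,b+1-l).$$
These chains are disjoint, and the $l$th consists of $a+b+1-2l$ pairs with distinct lags. After $\lfloor(1+\varepsilon)n\rfloor$ lags are removed, it retains at least $2h+1-2l$ pairs. Summing over $l$ leaves at least $h^2\ge\varepsilon M^2$ pairs, as required.

We apply this with the following choices. In each, $n\le2M$ and $K'\le K+\varepsilon M+1$.

| Part | Product set | $n$ | Lower bound on $a+b-(1+\varepsilon)n$ |
|---|---|---|---|
| (a) | $[M]^2$ | $N$ | $2M-N-2\varepsilon M$ |
| (b) | $\mathcal I_+\times[M]\subseteq\mathcal P_\cup$ | $N-K+1$ | $2M-N-3\varepsilon M-2$ |
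| (c) | $\mathcal P_\cap$ | $N-K+1$ | $2M-N-K-4\varepsilon M-3$ |

Each bound is at least $\delta M-4\varepsilon M-3\ge\delta M/2$. In (b) and (c) we have $K\le(1-\delta/2)M$, where for (c) we use $K\le N$. Hence $M-K'\ge h$, and (10) holds in all three cases.

Part (a) now follows from Theorems 2 and 3, since $K\le2M$. Parts (b) and (c) follow from Theorem 4. □

**Remark 3.** The constant $2$ in $N\le(2-\delta)M$ cannot be increased in a statement about all arrays. The uniform linear array has $2M-1$ lags, so its Fisher information matrix is singular once $N\ge2M$.

**Remark 4.** Independent isotropic columns with unimodular entries are not enough for Theorem 5(b). Draw the directions of a uniform linear array uniformly from the multiples of $2\pi/M$. The columns keep all these properties. Yet an inactive column now repeats an active one with probability about $1-e^{-K/M}$, and its CRB is then infinite.

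## 5. EXAMPLES

Sparse arrays allow dictionaries much larger than those of Theorem 5.

**Arrays with a quadratic coarray.** Nested arrays [19], balanced coprime arrays [20] and Golomb rulers all have $|\mathbb D|$ of order $M^2$. For any such array, the saturation level has the same order almost up to the identifiability limit $N=|\mathbb D|$.

**Corollary 1.** *In the model of Section 2, let $|\mathbb D|\ge\delta M^2$ and $(1+\delta)M\le K\le N\le(1-\delta)|\mathbb D|$. Then for every $i$,*
$$\Big(\frac{p_-K}M\Big)^2\lesssim C_{ii}\lesssim\Big(\frac{p_+K+\sigma^2}M\Big)^2 .$$

*Proof.* Take $\varepsilon=\delta^2/2$. Removing $\lfloor(1+\varepsilon)N\rfloor$ lags leaves at least $(\delta-\varepsilon)|\mathbb D|\ge\varepsilon M^2$ lags, and hence at least that many pairs. Apply Theorems 2 and 3. □

In the next two examples, $K<M$, the powers are fixed, $\varepsilon=\delta/8$, and $M$ is large in terms of $\delta$.

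**Nested arrays.** Let $M=2m$, with sensors at $1,\dots,m$ and at $(m+1)l$ for $l\in[m]$. Put $h=\min(M-K',m)$. The last $h$ sensors and the first $h$ sensors produce $h^2$ distinct lags, all from pairs in $\mathcal P_\cap$. Theorem 4(a) therefore applies whenever
$$N\le\min(M-K,\,M/2)^2-\delta M^2 .$$
In this range, the CRB of a zero element has the order $\sigma^4/M^2$ that it has for orthogonal columns.

**Golomb rulers.** Here every nonzero lag occurs once, and the zero lag occurs $M$ times. We have $|\mathcal P_\cap|=(M-K')^2$ and $|\mathcal P_\cup|=M^2-K'^2$. By Theorem 4, the CRB of a zero element has order $M^{-2}$ if $N\le(M-K)^2-\delta M^2$. It is $O(1/M)$ in probability if $N\le M^2-K^2-\delta M^2$.

## 6. CONCLUSION

We studied the marginalized CRB of SBL for lattice arrays with independent uniform directions. For $N\le(2-\delta)M$, its zero elements begin to saturate at $K=M$, for every geometry in every dimension. Under coarray counting conditions, we obtained the exact order of the saturation level above the threshold and decay rates below it, for dictionaries with up to order $M^2$ columns.

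The results describe the bound itself, and not the error of a particular SBL algorithm. They do not cover the window $K=(1+o(1))M$, and we have not proved a lower bound matching the $1/M$ rate of Theorem 4(b). Deterministic direction grids and sensors off the lattice, where (4) is unavailable, also remain open.

## 7. REFERENCES

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[2] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[3] A. Koochakzadeh and P. Pal, "On saturation of the Cramér Rao bound for sparse Bayesian learning," in *Proc. IEEE ICASSP*, 2017.

[4] R. Prasad and C. R. Murthy, "Cramér-Rao-type bounds for sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[5] P. Pal and P. P. Vaidyanathan, "Parameter identifiability in sparse Bayesian learning," in *Proc. IEEE ICASSP*, 2014.

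[6] A. Koochakzadeh and P. Pal, "Cramér-Rao bounds for underdetermined source localization," *IEEE Signal Process. Lett.*, vol. 23, 2016.

[7] C.-L. Liu and P. P. Vaidyanathan, "Cramér-Rao bounds for coprime and other sparse arrays, which find more sources than sensors," *Digit. Signal Process.*, vol. 61, 2017.

[8] M. Wang and A. Nehorai, "Coarrays, MUSIC, and the Cramér-Rao bound," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[9] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.

[10] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[11] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

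[12] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[13] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

[14] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

[16] C. R. Rao, "Minimum variance quadratic unbiased estimation of variance components," *J. Multivariate Anal.*, vol. 1, 1971.

[17] K. Mahler, "On some inequalities for polynomials in several variables," *J. London Math. Soc.*, vol. 37, 1962.

[18] J. M. Pollard, "A generalisation of the theorem of Cauchy and Davenport," *J. London Math. Soc. (2)*, vol. 8, 1974.

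[19] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[20] P. P. Vaidyanathan and P. Pal, "Sparse sensing with co-prime samplers and arrays," *IEEE Trans. Signal Process.*, vol. 59, 2011.
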